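\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\clr}{\mathrm{col}}
\newcommand{\slot}{\mathrm{slot}}
\newcommand{\Enc}{\mathrm{Enc}}

\begin{document}

\title{Distributed $O(\Delta^{1.62})$-coloring in logarithmic (in $\Delta$) time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linial (FOCS'87) showed that an $n$-vertex graph of maximum degree $\Delta$ can be colored with $O(\Delta^2)$ colors in $\log^* n + O(1)$ distributed rounds. As long as the dependence on $n$ stays $O(\log^* n)$, saving a polynomial factor in the number of colors has so far cost a number of rounds that is polynomial in $\Delta$. For $t = \Delta^{\eta}$, $0<\eta<1$, Barenboim and Elkin (STOC'09) computed an $O(\Delta \cdot t)$-coloring in $O(\Delta/t + \log^* n)$ rounds, and the best bound known today is $O(\sqrt{\Delta/t} + \log^* n)$.

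We show that a polynomial saving is possible at a logarithmic cost. For every constant $\epsilon>0$ we give a deterministic algorithm that computes an $O(\Delta^{\phi+\epsilon})$-coloring in $O(\log \Delta) + \log^* n$ rounds, using short messages. Here $\phi = (1+\sqrt5)/2 < 1.619$ is the golden ratio. More generally, for $\Delta^{\phi-1+\epsilon} \le t \le \Delta$ we compute an $O(\Delta\cdot t)$-coloring in $O(\log(\Delta/t) + \log^* n)$ rounds. In this range the dependence on $\Delta/t$ improves exponentially. We also obtain a list version of the algorithm, and faster algorithms for $(2,\beta)$-ruling sets for every constant $\beta \ge 9$.

Our starting point is the two-sweep procedure of Barenboim and Elkin for defective coloring. When repeated, it assigns each vertex a label of about $2\log\Delta$ bits, one bit at a time. We construct an algebraic map that compresses these labels to about $\phi \log \Delta$ bits, and show that the vertices can choose their bits so that even the compressed labels form a legal coloring.
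\end{abstract}

\section{Introduction}

We work in the synchronous message passing model. The network is an undirected graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$. Every vertex is a processor with a unique identifier of $O(\log n)$ bits, and it knows $n$ and $\Delta$. In one round a vertex performs a local computation, sends messages to its neighbors, and receives theirs. The {\em running time} of an algorithm is the number of rounds until all vertices have produced their outputs. A message is {\em short} if it has $O(\log n)$ bits. All algorithms discussed in this paper are deterministic.

\subsection{Subquadratic Coloring}

A {\em legal $q$-coloring} gives every vertex one of $q$ colors so that neighbors get different colors. Although $\Delta+1$ colors always suffice, fast distributed algorithms use many more. In FOCS'87 Linial \cite{L92} gave an $O(\Delta^2)$-coloring algorithm with running time $\log^* n+O(1)$, and proved that $\Omega(\log^* n)$ rounds are necessary already for $\Delta=2$. Since then, a basic question of the area has been how many additional rounds, as a function of $\Delta$, are needed to go below $\Delta^2$ colors.

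In 2009 Barenboim and Elkin \cite{BE09} and Kuhn \cite{K09} used defective colorings to compute a $(\Delta+1)$-coloring in $O(\Delta+\log^* n)$ time, and an $O(\Delta\cdot t)$-coloring in $O(\Delta/t+\log^* n)$ time. Barenboim \cite{B16} achieved sublinear time for $\Delta+1$ colors. After further improvements \cite{FHK16,BEG18,MT20}, Fuchs and Kuhn \cite{FK26b} recently reached $O(\sqrt{\Delta}+\log^* n)$. The tradeoff improved in the same manner. For a constant $0<\eta<1$, an $O(\Delta^{1+\eta})$-coloring can be computed in $O(\Delta^{(1-\eta)/2}+\log^* n)$ time \cite{B16,BEG18,M21}.

All these running times are polynomial in the factor that is saved over Linial's palette. To the best of our knowledge, no algorithm was known that uses $O(\Delta^{2-\epsilon})$ colors, for any constant $\epsilon>0$, and runs in $\Delta^{o(1)}+O(\log^* n)$ time. There was also evidence that none exists. Hefetz, Kuhn, Maus and Steger \cite{HKMS16} proved that $O(\Delta^{1+\eta})$-coloring requires $\Omega(\Delta^{(1-\eta)/3})$ rounds in a weaker model, in which the vertices start from a legal coloring and receive only the {\em set} of messages that their neighbors broadcast.

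In this paper we show that in the standard model a logarithmic number of additional rounds suffices. Let $\phi=(1+\sqrt5)/2=1.618\ldots$ For every constant $\epsilon>0$, our algorithm computes
\[
\mbox{a legal } O(\Delta^{\phi+\epsilon})\mbox{-coloring in } O(\log\Delta)+\log^* n \mbox{ rounds}
\]
(Theorem \ref{main}). For example, the time for $O(\Delta^{1.62})$-coloring drops from $O(\Delta^{0.19}+\log^* n)$ to $O(\log \Delta+\log^* n)$. Once Linial's coloring has been computed and exchanged, each message of the algorithm is a single bit, and the local computation is polynomial in $\Delta$.

We also obtain a tradeoff. For $\Delta^{\phi-1+\epsilon}\le t\le\Delta$, an $O(\Delta\cdot t)$-coloring can be computed in $O(\log(\Delta/t)+\log^* n)$ time (Theorem \ref{trade}). Table \ref{tab1} compares these bounds with earlier ones. Both follow from a result on list coloring. If the lists come from a common palette of $q\ge\Delta$ colors, and every vertex $v$ has more than $C\cdot\deg(v)\cdot q^{2-\phi+\epsilon}$ colors in its list, for a constant $C=C(\epsilon)$, then $O(\log q)+\log^* n$ rounds suffice (Theorem \ref{list}). Note that $2-\phi<0.382$.

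Our results do not improve the running time of $(\Delta+1)$-coloring. We do not know whether the exponent $\phi$ or the term $O(\log\Delta)$ is optimal.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Number of colors & Running time & Reference\\
\hline\hline
$O(\Delta^2)$ & $\log^* n+O(1)$ & Linial \cite{L92}\\
\hline
$O(\Delta\cdot t)$ & $O(\Delta/t+\log^* n)$ & Barenboim, Elkin \cite{BE09}; Kuhn \cite{K09}\\
\hline
$O(\Delta\cdot t)$ & $O(\sqrt{\Delta/t}+\log^* n)$ & \cite{B16,BEG18,M21}\\
\hline
$\Delta+1$ & $O(\sqrt{\Delta}+\log^* n)$ & Fuchs, Kuhn \cite{FK26b}\\
\hline
$O(\Delta^{\phi+\epsilon})$ & $O(\log\Delta)+\log^* n$ & {\bf This paper}\\
\hline
$O(\Delta\cdot t)$, \ $\Delta^{\phi-1+\epsilon}\le t\le\Delta$ & $O(\log(\Delta/t)+\log^* n)$ & {\bf This paper}\\
\hline
\end{tabular}
\end{center}
\caption{Coloring algorithms whose dependence on $n$ is $O(\log^* n)$. The two earlier tradeoffs are stated for $t=\Delta^{\eta}$ with a constant $0<\eta<1$.}
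\label{tab1}
\end{table}

\subsection{Ruling Sets}

A {\em $(2,\beta)$-ruling set} is an independent set $I\subseteq V$ such that every vertex is within distance $\beta$ of $I$. For $\beta=1$ this is a maximal independent set. Schneider, Elkin and Wattenhofer \cite{SEW13} gave an algorithm that, starting from Linial's coloring, finds such a set in $O(\beta\cdot\Delta^{2/\beta}+\log^* n)$ time. For constant $\beta\ge2$, Maus \cite{M21} improved this to $O(\Delta^{2/(\beta+2)}+\log^* n)$. For constant $\beta$, Balliu, Brandt, Kuhn and Olivetti \cite{BBKO22} showed that the first term has to be $\Omega(\Delta^{1/\beta})$. Thus, as $\beta$ grows, the ratio between the exponents of the upper and lower bounds tends to $2$.

Our coloring algorithm gives running time $O(\beta\cdot\Delta^{(\phi+\epsilon)/\beta})+\log^* n$ (Corollary \ref{ruling}). This improves the bound of \cite{M21} for every constant $\beta\ge9$, and reduces the ratio to $\phi+\epsilon$.

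\subsection{Our Techniques}

Procedure Refine of \cite{BE09} sweeps over the classes of a given coloring twice, in opposite directions. Suppose that in each sweep a vertex $v$ selects one bit. For a neighbor $u$ in another class, there is exactly one sweep in which $v$ sees the bit of $u$ before selecting its own. So with two bits $v$ can halve the number of neighbors that agree with it. After about $\log\Delta$ repetitions no such neighbor remains, and every vertex holds a {\em label} of about $2\log\Delta$ bits. This is another way to arrive at roughly $\Delta^2$ colors.

Here each edge is protected by both of its endpoints, although one would be enough. We exploit this redundancy. The first bits of a label form a {\em key}, which is not part of the color. The other bits are the coordinates of the color in a basis that depends on the key. Neighbors with equal keys are separated by the two sweeps, as before. But now neighbors with different keys may describe the same color by different coordinates, and this must be prevented too.

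The bases are designed to have the following property. Suppose that $v$ and $u$ are on their way to the same color, and that the key of $v$ is lexicographically smaller. Then many coordinates of $v$ are determined by the {\em strictly earlier} bits of the two labels. At such a coordinate $v$ knows which value is dangerous, regardless of who moves first in the current sweep. The number of these coordinates decreases by one for each bit in the common prefix of the keys. This loss is exactly compensated, since each bit of the common prefix also gives $v$ one opportunity to separate from $u$ by two opposite sweeps.

To build the bases we treat bit strings as polynomials over $\mathbb{F}_2$ in a variable $z$, so that multiplication by $z$ delays a string by one sweep. The asymmetry between the two endpoints comes from the quadratic map $\gamma(x)=\sum_{i<j}x_ix_jz^{i+j}$. It converts the first difference between two keys into a delay that their later bits cannot cancel (Lemma \ref{delay}). One application of this idea gives the exponent $5/3$. Recursion gives $13/8$, $34/21,\ldots$, and these ratios converge to $\phi$.

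The algorithm counts neighbors with multiplicity, even when they have sent identical messages. This is why the lower bound of \cite{HKMS16} does not apply to it.

\subsection{Related Work}

Fuchs and Kuhn \cite{FK24,FK26a} extended the two-sweep procedure to list defective colorings and studied its limits. Selecting a color gradually, by shrinking the color space or by fixing bits, appears in the work of Kuhn \cite{K20}, Bamberger, Kuhn and Maus \cite{BKM20}, and Ghaffari and Kuhn \cite{GK21}. The last two papers control a potential that is summed over the graph. This colors a constant fraction of the vertices, and is repeated $O(\log n)$ times. In our algorithm every vertex controls its own potential, and all vertices succeed in one execution. The rule by which a vertex selects a bit is the method of conditional expectations, in the game form of Erd\H{o}s and Selfridge \cite{ES73}. Breaking symmetry at the first differing bit goes back to Cole and Vishkin \cite{CV86}.

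If a larger dependence on $n$ is allowed, then $O(\Delta^{1+\epsilon})$ colors can be reached in $O(\log\Delta\cdot\log n)$ time \cite{BE11}, and $\Delta+1$ colors in $O(\log^2\Delta\cdot\log n)$ time \cite{GK21} or $\widetilde O(\log^{5/3}n)$ time \cite{GG24}. On the negative side, Balliu et al.\ \cite{B+26} recently proved that $O(\Delta)$-coloring is impossible in $o(\log\Delta/\log\log\Delta)+O(\log^* n)$ time. Color reduction within one and two rounds is studied in \cite{HKMS16,M21,K+26}.

\subsection{The Structure of the Paper}

Section 2 fixes notation and states the known results that we use. Section 3 defines a combinatorial object, called a scheme, and turns any scheme into a distributed coloring algorithm. Section 4 constructs the schemes, and derives the main theorem, the tradeoff and the bound for ruling sets.

\section{Preliminaries}

Logarithms are to base 2, and $[k]=\{1,\ldots,k\}$. From now on $\Delta\ge2$ is an upper bound on the degrees that is known to all vertices. Constants hidden in the $O$-notation may depend on $\epsilon$. A coloring is {\em $d$-defective} if each color class induces a subgraph of maximum degree at most $d$. In a {\em list coloring} problem every vertex $v$ is given a set $L(v)$, and the goal is a legal coloring in which the color of $v$ belongs to $L(v)$.

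We use three known algorithms as black boxes. Only the first is needed for the main theorem.

\begin{thm}\label{known}
The following tasks can be solved deterministically.
\begin{enumerate}
\item[(a)] {\em \cite{L92}} A legal coloring with at most $c_0\Delta^2$ colors, where $c_0\ge1$ is an absolute constant, can be computed in $\log^* n+O(1)$ rounds with short messages.
\item[(b)] {\em \cite{K09}} For an integer $1\le d\le\Delta$, a $d$-defective coloring with $O(\Delta^2/d^2)$ colors can be computed in $O(\log^* n)$ rounds.
\item[(c)] {\em \cite{SEW13}} Given a legal $q$-coloring and an integer $\beta\ge1$, a $(2,\beta)$-ruling set can be computed in $O(\beta\cdot q^{1/\beta})$ rounds.
\end{enumerate}
\end{thm}

The order of the vertices within the sweeps will be given by Gilbert's greedy code \cite{G52}.

\begin{lem}\label{code}
For positive integers $g,k$ and $0<\delta<1$, there is a set of at least $(k^{\delta}/2)^g$ words in $[k]^g$, any two of which agree in fewer than $\delta g$ coordinates.
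\end{lem}
\begin{proof}
Scan the words in lexicographic order, and keep a word if it agrees with each previously kept word in fewer than $\delta g$ coordinates. In the end each of the $k^g$ words agrees with some kept word (possibly itself) in at least $\delta g$ coordinates. One kept word accounts in this way for at most $2^gk^{(1-\delta)g}$ words.
\end{proof}

Let $P_i$ be the vector space of polynomials in $\mathbb{F}_2[z]$ of degree less than $i$, with $P_0=\{0\}$. We identify $f=\sum_j f_jz^j\in P_i$ with the string $f_0f_1\ldots f_{i-1}$, lowest coefficient first. Concatenation of strings is denoted by $\circ$. The {\em valuation} $\nu(f)$ is the least $j$ with $f_j=1$, and $\nu(0)=\infty$. We have $\nu(ff')=\nu(f)+\nu(f')$. Also, $\nu(f+f')\ge\min\{\nu(f),\nu(f')\}$, with equality when $\nu(f)\ne\nu(f')$. Over $\mathbb{F}_2$ addition and subtraction coincide.

\section{Coloring by Sweeps}

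\subsection{Schemes}

Fix a positive integer $g$. A {\em label} is a string $\sigma=\sigma_1\ldots\sigma_{2g}$ of $2g$ bits, and $\sigma_{<j}$ denotes its first $j-1$ bits. Suppose that the positions $1,\ldots,2g$ are partitioned into $g$ sets of size two, called {\em twin pairs}. The two positions of a twin pair need not be consecutive.

Let $R$ be a set of ordered pairs of labels. We distinguish two kinds of positions.
\begin{itemize}
\item A position $j$ is {\em tied} in $R$ if $\sigma_j=\tau_j$ for all $(\sigma,\tau)\in R$.
\item A position $j$ is {\em forced} in $R$ if, for $(\sigma,\tau)\in R$, the bit $\sigma_j$ is determined by $\sigma_{<j}$ and $\tau_{<j}$. That is, whenever $(\sigma,\tau),(\tilde\sigma,\tilde\tau)\in R$ satisfy $\sigma_{<j}=\tilde\sigma_{<j}$ and $\tau_{<j}=\tilde\tau_{<j}$, they also satisfy $\sigma_j=\tilde\sigma_j$.
\end{itemize}
The second notion is not symmetric, since only the bit of the first label has to be determined.

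We call $R$ a {\em threat} if there are a set ${\cal F}(R)$ of forced positions and a set ${\cal T}(R)$ of twin pairs such that both positions of every pair in ${\cal T}(R)$ are tied and lie outside ${\cal F}(R)$, and
\[
|{\cal F}(R)|+|{\cal T}(R)|\ \ge\ g .
\]
For every threat we fix one choice of these two sets.

\begin{dfn}\label{scheme}
A {\em $(g,N)$-scheme} consists of a partition of $[2g]$ into twin pairs, a map $\clr:\{0,1\}^{2g}\to\{0,1\}^N$, and a family ${\cal R}$ of at most $g$ threats, such that:
\begin{enumerate}
\item[(S1)] All colors in $\{0,1\}^N$ have the same number of preimages under $\clr$.
\item[(S2)] If $\clr(\sigma)=\clr(\tau)$, where possibly $\sigma=\tau$, then $(\sigma,\tau)$ or $(\tau,\sigma)$ belongs to some $R\in{\cal R}$.
\end{enumerate}
\end{dfn}

For instance, the identity map gives a $(g,2g)$-scheme. Its only threat is the set of all pairs $(\sigma,\sigma)$, in which every position is tied. We will see that a $(g,N)$-scheme colors graphs of degree almost $2^g$ with $2^N$ colors. So we want the ratio $N/g$ to be small.

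\subsection{Procedure Sweep-Color}

{\em Procedure Sweep-Color} uses a $(g,N)$-scheme and an integer $k$ that are known to all vertices. Each vertex $v$ receives as input a list $L(v)\subseteq\{0,1\}^N$ and a word $W(v)\in[k]^g$. We assume that the words of any two neighbors agree in at most $\alpha$ coordinates.

In the first round the neighbors exchange their words. Then there are $2g$ {\em sweeps} of $k$ rounds each. In sweep $j$ every vertex $v$ selects the bit $\sigma_j(v)$ of its label $\sigma(v)$, and sends it to its neighbors. It does so in round number $\slot_j(v)$ of the sweep. To define the slots, number the twin pairs from $1$ to $g$. If the $i$th pair is $\{j,j'\}$, $j<j'$, then
\[
\slot_j(v)=W_i(v),\qquad \slot_{j'}(v)=k+1-W_i(v).
\]
Thus the two sweeps of a twin pair run in opposite directions. When $v$ selects its $j$th bit, it knows $\sigma_{<j}(u)$ for every neighbor $u$. If $\slot_j(u)<\slot_j(v)$, then it also knows $\sigma_j(u)$.

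Next we describe how the bit is selected. For a neighbor $u$ of $v$ and a threat $R\in{\cal R}$, let
\[
A(v,u,R)={\cal F}(R)\ \cup\ \{\,j \mid j \mbox{ lies in a pair of } {\cal T}(R) \mbox{ and } \slot_j(u)<\slot_j(v)\,\}.
\]
For $j\in A(v,u,R)$, just before selecting its $j$th bit, $v$ computes a {\em prediction} $\pi_j(v,u,R)\in\{0,1\}$. If $j\in{\cal F}(R)$, the prediction is the common value of $\sigma_j$ over all $(\sigma,\tau)\in R$ with $\sigma_{<j}=\sigma_{<j}(v)$ and $\tau_{<j}=\sigma_{<j}(u)$. (If there is no such pair, the prediction is $0$.) If $j\notin{\cal F}(R)$, the prediction is $\sigma_j(u)$.

The goal of $v$ is to contradict at least one prediction for every $u$ and $R$, and to end in its list. For $0\le j\le 2g$, define the {\em weight}
\[
\omega_j(v,u,R)=
\begin{cases}
2^{-|\{i\in A(v,u,R)\,\mid\, i>j\}|} & \mbox{if } \sigma_i(v)=\pi_i(v,u,R) \mbox{ for all } i\in A(v,u,R),\ i\le j,\\
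0 & \mbox{otherwise.}
\end{cases}
\]
Among the labels that begin with $\sigma_1(v)\ldots\sigma_j(v)$, let $\rho_j(v)$ be the fraction whose color belongs to $L(v)$. The {\em potential} of $v$ is
\[
\Psi_j(v)=\rho_j(v)-\sum_{u:\,(u,v)\in E}\ \sum_{R\in{\cal R}}\omega_j(v,u,R).
\]
In its slot of sweep $j$, the vertex $v$ has all the information needed to evaluate $\Psi_j(v)$ for both values of its $j$th bit. It selects the value that gives the larger potential. Algorithm \ref{alg1} summarizes the procedure.

\begin{algorithm}[H]
\caption{Procedure Sweep-Color (code for a vertex $v$)}
\label{alg1}
\begin{algorithmic}[1]
\STATE send $W(v)$ to all neighbors, and receive their words
\FOR{$j=1,2,\ldots,2g$}
  \STATE wait until round $\slot_j(v)$ of sweep $j$, recording all received bits
  \STATE compute $\pi_j(v,u,R)$ for all neighbors $u$ and threats $R$ with $j\in A(v,u,R)$
  \STATE $\sigma_j(v)$ := the bit that maximizes $\Psi_j(v)$ \ \ \ \ /* $0$ in case of a tie */
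  \STATE send $\sigma_j(v)$ to all neighbors
\ENDFOR
\STATE return $\clr(\sigma(v))$
\end{algorithmic}
\end{algorithm}

We turn to the analysis. The first lemma shows that there are many predictions, and that contradicting one of them is enough.

\begin{lem}\label{predict}
For every vertex $v$, neighbor $u$ of $v$, and $R\in{\cal R}$, we have $|A(v,u,R)|\ge g-\alpha$. Moreover, if the final labels satisfy $(\sigma(v),\sigma(u))\in R$, then $\omega_{2g}(v,u,R)=1$.
\end{lem}
\begin{proof}
If $W_i(u)\ne W_i(v)$, then $u$ precedes $v$ in exactly one of the two sweeps of the $i$th twin pair. Hence all but at most $\alpha$ pairs of ${\cal T}(R)$ contribute a position to $A(v,u,R)$. These positions are outside ${\cal F}(R)$, and so $|A(v,u,R)|\ge|{\cal F}(R)|+|{\cal T}(R)|-\alpha\ge g-\alpha$.

Now let $(\sigma(v),\sigma(u))\in R$ and $j\in A(v,u,R)$. If $j\in{\cal F}(R)$, then $(\sigma(v),\sigma(u))$ is one of the pairs that define the prediction, and so $\pi_j(v,u,R)=\sigma_j(v)$. Otherwise $j$ is tied, and $\pi_j(v,u,R)=\sigma_j(u)=\sigma_j(v)$. Thus all predictions hold, and the final weight is $1$.
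\end{proof}

\begin{lem}\label{monotone}
For every vertex $v$ and $j\in[2g]$, we have $\Psi_j(v)\ge\Psi_{j-1}(v)$.
\end{lem}
\begin{proof}
Consider the moment just before $v$ selects its $j$th bit. All its predictions for positions up to $j$ are already fixed. The average of $\rho_j(v)$ over the two values of the bit is $\rho_{j-1}(v)$. If $j\notin A(v,u,R)$, then $\omega_j(v,u,R)=\omega_{j-1}(v,u,R)$ for both values. If $j\in A(v,u,R)$, then $\omega_j(v,u,R)$ is $2\omega_{j-1}(v,u,R)$ for the predicted value, and $0$ for the other one. So the average of the two possible values of $\Psi_j(v)$ is $\Psi_{j-1}(v)$, and $v$ takes the larger.
\end{proof}

These lemmas give the main result of this section.

\begin{thm}\label{sweep}
Suppose that Procedure Sweep-Color is invoked with a $(g,N)$-scheme, with words in $[k]^g$ such that the words of neighbors agree in at most $\alpha$ coordinates, and with lists that satisfy
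\[
|L(v)|>\deg(v)\cdot g\cdot 2^{N-g+\alpha}\qquad\mbox{for all } v\in V .
\]
Then it computes a legal list coloring in $2gk+1$ rounds. After the first round every message is one bit.
\end{thm}
\begin{proof}
By (S1), $\rho_0(v)=|L(v)|/2^N$. By Lemma \ref{predict}, every initial weight is at most $2^{\alpha-g}$. There are at most $g$ threats, and thus $\Psi_0(v)>0$. By Lemma \ref{monotone}, $\Psi_{2g}(v)>0$. The number $\rho_{2g}(v)$ and all the final weights belong to $\{0,1\}$. Hence $\rho_{2g}(v)=1$ and all final weights of $v$ are $0$. In particular, the color of $v$ lies in $L(v)$.

Suppose that two neighbors $v$ and $u$ return the same color. By (S2), after possibly exchanging their names, $(\sigma(v),\sigma(u))\in R$ for some $R\in{\cal R}$. Then $\omega_{2g}(v,u,R)=1$ by Lemma \ref{predict}, a contradiction. The bounds on the running time and the messages are immediate from the description.
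\end{proof}

\section{$O(\Delta^{\phi+\epsilon})$-Coloring}

In this section we construct schemes ${\cal S}_0,{\cal S}_1,{\cal S}_2,\ldots$ whose ratios $N/g$ are $2,\ 5/3,\ 13/8,\ldots$, and combine them with Theorem \ref{sweep}. The schemes do not depend on the graph, so each vertex can compute them locally.

\subsection{Procedure Encode}

For $x\in\mathbb{F}_2[z]$ let
\[
\gamma(x)=\sum_{i<j}x_ix_jz^{i+j}.
\]
The next lemma is the source of the asymmetry between the endpoints of an edge.

\begin{lem}\label{delay}
Let $x,x'\in\mathbb{F}_2[z]$ satisfy $\nu(x+x')=\ell<\infty$ and $x_\ell=0$. Then the polynomial
\[
K=\gamma(x)+\gamma(x')+x\,(x+x')
\]
satisfies $\nu(K)\ge2\ell+1$. In particular, $\nu(\gamma(x)+\gamma(x'))\ge\ell$.
\end{lem}
\begin{proof}
Write $x=p+f$ and $x'=p+f'$, where $p\in P_\ell$ is the common prefix, $\nu(f)\ge\ell+1$, and $\nu(f')=\ell$. Splitting the pairs $i<j$ according to how many of the two indices are smaller than $\ell$, we get $\gamma(x)=\gamma(p)+pf+\gamma(f)$ and $\gamma(x')=\gamma(p)+pf'+\gamma(f')$. Therefore
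\[
K=p(f+f')+\gamma(f)+\gamma(f')+(p+f)(f+f')=\gamma(f)+\gamma(f')+f(f+f').
\]
Every term of $\gamma(f)$ and of $\gamma(f')$ has exponent $i+j$ with $\ell\le i<j$, which is at least $2\ell+1$. Also, $\nu(f(f+f'))\ge(\ell+1)+\ell$. The last assertion follows from $\gamma(x)+\gamma(x')=K+x(x+x')$.
\end{proof}

The condition $x_\ell=0$ is essential. Exchanging $x$ and $x'$ adds $(x+x')^2$ to $K$, and the valuation becomes exactly $2\ell$.

Fix a positive integer $s$. The parameters of {\em level} $r=0,1,2,\ldots$ are given by $m_0=s$, $d_0=0$, and
\[
h_r=m_{r-1},\qquad d_r=m_{r-1}+d_{r-1},\qquad m_r=h_r+d_r\qquad(r\ge1).
\]
Set $g_r=m_r+d_r$ and $N_r=2m_r+d_r$. For $r\ge1$ we will use the relations
\begin{equation}\label{rel}
d_r=g_{r-1},\qquad d_r-h_r=d_{r-1}\ge0 .
\end{equation}
Let $F_0=0,F_1=1,F_2=1,\ldots$ be the Fibonacci numbers. By induction, $d_r=sF_{2r}$ and $m_r=sF_{2r+1}$. Hence
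\begin{equation}\label{fib}
g_r=sF_{2r+2},\qquad N_r=sF_{2r+3}.
\end{equation}

A {\em color} of level $r$ is a triple $c=(a,b,w)\in P_{m_r}\times P_{m_r}\times P_{d_r}$. It has $N_r$ bits. A {\em key} of level $r$ is a string $\kappa$ of $d_r$ bits. For $r\ge1$ we write $\kappa=x\circ\hat\kappa$, where $x\in P_{h_r}$ is the {\em head} of the key, and $\hat\kappa$ is a key of level $r-1$. In general, a hat marks an object of level $r-1$.

{\em Procedure Encode} accepts a level $r$, a key $\kappa$ and a color $c$, and returns a string $\Enc_r(\kappa,c)$. It applies to $c$ a triangular change of coordinates that depends on the head of the key. Then it outputs the first $m_r+d_r$ new coordinates, and encodes the others recursively.

\begin{algorithm}[H]
\caption{Procedure Encode$(r,\kappa,(a,b,w))$}
\label{alg2}
\begin{algorithmic}[1]
\IF{$r=0$}
  \STATE return $a\circ b$
\ELSE
  \STATE $h:=h_r$, \ $d:=d_r$, \ $m:=m_r$; \ write $\kappa=x\circ\hat\kappa$
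  \STATE $e:=(a+xb+\gamma(x)w)\bmod z^m$
  \STATE write $b+xw=\mu+z^d\hat a$, with $\mu\in P_d$ and $\hat a\in P_h$
  \STATE write $w=\hat w+z^{d-h}\hat b$, with $\hat w\in P_{d-h}$ and $\hat b\in P_h$
  \STATE $\hat c:=(\hat a,\hat b,\hat w)$
  \STATE return $e\circ\mu\circ\Enc_{r-1}(\hat\kappa,\hat c)$
\ENDIF
\end{algorithmic}
\end{algorithm}

Step 6 is well defined because $b+xw$ has degree less than $m=h+d$. Since $h=m_{r-1}$ and $d-h=d_{r-1}$, the triple $\hat c$ is a color of level $r-1$.

\begin{lem}\label{bij}
For every key $\kappa$ of level $r$, the map $c\mapsto\Enc_r(\kappa,c)$ is an $\mathbb{F}_2$-linear bijection from the colors of level $r$ to $\{0,1\}^{N_r}$.
\end{lem}
\begin{proof}
For $r=0$ the map is the identity. For $r\ge1$ and fixed $x$, the map $(a,b,w)\mapsto(e,\,b+xw,\,w)$ is linear. It is invertible, since one can recover $w$, then $b$, and then $a$. Steps 6--8 only regroup the bits of $(b+xw,\,w)$ into $(\mu,\hat c)$. The claim follows by induction on $r$.
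\end{proof}

For $r\ge1$ the encoding has $2m+d$ bits, of which the first $m$ form $e$. Let $y\in P_m$ be the polynomial formed by the next $m$ bits. We call $e$ the {\em first block}, $y$ the {\em second block}, and the remaining $d$ bits the {\em last block}. At level 1 the three blocks are simply $e$, $b+xw$ and $w$. At higher levels the recursive call changes the second block, but only by a term of high valuation.

\begin{lem}\label{second}
Let $r\ge1$. The second block $y$ of $\Enc_r(\kappa,(a,b,w))$ satisfies
\[
y\equiv b+xw+\xi\pmod{z^m}
\]
for some polynomial $\xi$ with $\nu(\xi)\ge h+\nu(w)$. In particular, $\xi=0$ if $w=0$.
\end{lem}
\begin{proof}
We have $y=\mu+z^d\hat e$, where $\hat e$ consists of the first $h=m_{r-1}$ bits of $\Enc_{r-1}(\hat\kappa,\hat c)$. Let $\hat x$ be the head of $\hat\kappa$ if $r\ge2$, and let $\hat x=0$ if $r=1$. In both cases $\hat e\equiv\hat a+\hat x\hat b+\gamma(\hat x)\hat w\pmod{z^h}$. By step 6, the required congruence holds with
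\[
\xi=z^d\bigl(\hat x\hat b+\gamma(\hat x)\hat w\bigr).
\]
The two summands in step 7 have no common monomial, so each of them has valuation at least $\nu(w)$. Thus $\nu(z^d\hat b)=h+\nu(z^{d-h}\hat b)\ge h+\nu(w)$. Also, $\nu(z^d\hat w)\ge d+\nu(w)\ge h+\nu(w)$, by (\ref{rel}).
\end{proof}

\subsection{The Schemes ${\cal S}_r$}

\noindent{\bf Labels.} The label of a key $\kappa$ and a color $c$ of level $r$ is the string
\[
\kappa\circ\Enc_r(\kappa,c).
\]
Its length is $d_r+N_r=2g_r$. By Lemma \ref{bij}, each string of this length is the label of exactly one pair $(\kappa,c)$, and we let $\clr$ map it to $c$. For $r\ge1$ a label has the form
\[
x\circ\hat\kappa\circ e\circ\mu\circ\Enc_{r-1}(\hat\kappa,\hat c).
\]
Deleting the parts $x$, $e$ and $\mu$ leaves the label of $(\hat\kappa,\hat c)$, with its bits in their original order. We call it the {\em inner label}.

\medskip
\noindent{\bf Twin pairs.} At level $0$ we pair the position of $a_i$ with that of $b_i$, for $0\le i<s$. At level $r\ge1$ the strings $x\circ\mu$ and $e$ both have $m$ bits. We pair the positions of their $i$th bits, for $0\le i<m$, and call these $m$ pairs {\em new}. The positions of the inner label are paired as in ${\cal S}_{r-1}$.

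\medskip
\noindent{\bf Threats.} At level $0$ the family ${\cal R}$ has a single member, the set of all pairs $(\sigma,\sigma)$. At level $r\ge1$ it has members of two types.
\begin{itemize}
\item For each member $\hat R$ of the family of level $r-1$, it contains the {\em lift} of $\hat R$. This is the set of pairs $(\sigma,\tau)$ that agree in the parts $x$, $e$ and $\mu$, and whose inner labels satisfy $(\hat\sigma,\hat\tau)\in\hat R$.
\item For each $0\le\ell<h$, it contains the set $R_\ell$ of pairs $(\sigma,\tau)$ with $\clr(\sigma)=\clr(\tau)$, $\nu(x+x')=\ell$ and $x_\ell=0$. Here $x$ and $x'$ are the heads of the keys of $\sigma$ and $\tau$, respectively.
\end{itemize}

As an illustration, take $r=s=1$, so that $g_1=3$ and $N_1=5$. The key is a single bit $x$, and the label is $x\,e_0e_1\,y_0y_1\,w$, where $e=a+xb$ and $y=b+xw$. In a pair of $R_0$ the first label has $x=0$, and the second has $x'=1$. Since the colors are equal, $y=b=e+e'$ and $w=y+y'$. So the last three positions are forced, and $R_0$ is a threat. The following lemma extends this computation to all $r$, $s$ and $\ell$.

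\begin{lem}\label{key}
Let $r\ge1$ and $0\le\ell<h$. In the set $R_\ell$,
\begin{enumerate}
\item[(a)] the positions of $x_i$ and $e_i$ are tied, for $0\le i<\ell$;
\item[(b)] the position of $y_i$ is forced, for $0\le i<m-\ell$;
\item[(c)] all $d$ positions of the last block are forced.
\end{enumerate}
Consequently, $R_\ell$ is a threat.
\end{lem}
\begin{proof}
Let $\kappa,\kappa'$ be keys whose heads $x,x'$ satisfy $\nu(x+x')=\ell$ and $x_\ell=0$. Let $c=(a,b,w)$ be any color. Denote by $e,y$ the first two blocks of $\Enc_r(\kappa,c)$, and by $e',y'$ those of $\Enc_r(\kappa',c)$. By step 5 of Algorithm \ref{alg2} and Lemma \ref{second}, the following congruences hold modulo $z^m$:
\begin{align}
e+e'&\equiv(x+x')b+(\gamma(x)+\gamma(x'))w, \label{eq1}\\
y+y'&\equiv(x+x')w+\xi+\xi'. \label{eq2}
\end{align}
Here $\nu(\xi),\nu(\xi')\ge h+\nu(w)$. Substituting $b\equiv y+xw+\xi$ into (\ref{eq1}) gives
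\begin{equation}\label{eq3}
e+e'\equiv(x+x')y+Kw+(x+x')\xi\pmod{z^m},
\end{equation}
where $K$ is the polynomial of Lemma \ref{delay}.

By Lemma \ref{delay}, the right-hand side of (\ref{eq1}) is divisible by $z^\ell$. So is $x+x'$. This proves (a).

For (b) and (c), fix $0\le i\le m$. Consider two pairs $(\sigma,\tau),(\tilde\sigma,\tilde\tau)\in R_\ell$. Suppose that $\sigma$ and $\tilde\sigma$ agree in the key, in the first block, and in the first $i$ bits of the second block, and that the same holds for $\tau$ and $\tilde\tau$. Let $\kappa$ be the key of $\sigma$ and $\tilde\sigma$, and let $\kappa'$ be the key of $\tau$ and $\tilde\tau$. We apply the notation above to the difference of the two colors,
\[
c=(a,b,w)=\clr(\sigma)+\clr(\tilde\sigma)=\clr(\tau)+\clr(\tilde\tau).
\]
By linearity (Lemma \ref{bij}), $\Enc_r(\kappa,c)$ is the difference of the encodings in $\sigma$ and $\tilde\sigma$. Likewise, $\Enc_r(\kappa',c)$ is the difference of the encodings in $\tau$ and $\tilde\tau$. Hence
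\[
e=e'=0,\qquad \nu(y)\ge i,\qquad \nu(y')\ge i .
\]

Suppose that $w\ne0$. Since $h>\ell$, the right-hand side of (\ref{eq2}) has valuation exactly $\ell+\nu(w)$. This number is at most $(h-1)+(d-1)<m$. So it is also the valuation of $y+y'$, which is at least $i$. We have shown that
\begin{equation}\label{eq4}
w=0\qquad\mbox{or}\qquad i\le\ell+\nu(w)<m .
\end{equation}
In both cases $\nu(w)\ge i-\ell$.

To prove (b), let $i<m-\ell$. By Lemma \ref{delay}, and since $h\ge\ell+1$,
\begin{align*}
\nu(Kw)&\ge(2\ell+1)+(i-\ell)=\ell+i+1,\\
\nu((x+x')\xi)&\ge\ell+h+(i-\ell)\ge\ell+i+1 .
\end{align*}
As $\ell+i+1\le m$ and $e+e'=0$, congruence (\ref{eq3}) implies that $z^{\ell+i+1}$ divides $(x+x')y$. Therefore $\nu(y)\ge i+1$. This means that $\sigma$ and $\tilde\sigma$ agree also in the position of $y_i$, as required.

To prove (c), let $i=m$. Then $y=0$, and (\ref{eq4}) gives $w=0$. Lemma \ref{second} now gives $b=0$, and $e=0$ gives $a=0$. Thus $c=0$, and $\sigma=\tilde\sigma$. In other words, the bits of $\sigma$ and $\tau$ that precede the last block determine all of $\sigma$. So every position of the last block is forced.

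Finally, for $0\le i<\ell$ the positions of $x_i$ and $e_i$ form a twin pair. Let ${\cal T}(R_\ell)$ consist of these $\ell$ pairs, and let ${\cal F}(R_\ell)$ consist of the positions in (b) and (c). The former lie in the key and the first block, and the latter lie in the other two blocks. Moreover,
\[
|{\cal F}(R_\ell)|+|{\cal T}(R_\ell)|=(m-\ell)+d+\ell=g_r. \qedhere
\]
\end{proof}

\begin{thm}\label{schemes}
For all integers $r\ge0$ and $s\ge1$, ${\cal S}_r$ is an $(sF_{2r+2},\,sF_{2r+3})$-scheme.
\end{thm}
\begin{proof}
By (\ref{fib}), we need to show that ${\cal S}_r$ is a $(g_r,N_r)$-scheme. Each color has one label for every key, which gives (S1). The family ${\cal R}$ has $1+h_1+\ldots+h_r=1+d_r\le g_r$ members. We prove by induction on $r$ that they are threats, and that (S2) holds.

\noindent{\bf Base $(r=0)$:} Labels of the same color are equal, so (S2) holds. All positions of the $s=g_0$ twin pairs are tied in the only member of ${\cal R}$.

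\noindent{\bf Induction step:} The sets $R_\ell$ are threats by Lemma \ref{key}. Let $R$ be the lift of a threat $\hat R$. A position of the inner label that is tied in $\hat R$ is tied in $R$. A position that is forced in $\hat R$ is forced in $R$, because all bits that precede it in the inner label also precede it in the full label. In addition, the positions of the $m$ new twin pairs are tied in $R$. Let ${\cal F}(R)={\cal F}(\hat R)$, and let ${\cal T}(R)$ consist of ${\cal T}(\hat R)$ and the new pairs. By (\ref{rel}),
\[
|{\cal F}(R)|+|{\cal T}(R)|\ge g_{r-1}+m_r=d_r+m_r=g_r .
\]
So $R$ is a threat.

It remains to check (S2). Let $\sigma$ and $\tau$ have the same color $c$, and let $x$ and $x'$ be the heads of their keys. If $x\ne x'$, then $(\sigma,\tau)$ or $(\tau,\sigma)$ belongs to $R_\ell$, for $\ell=\nu(x+x')$. Suppose that $x=x'$. The values $e$, $\mu$ and $\hat c$ in Algorithm \ref{alg2} depend only on $x$ and $c$. Hence $\sigma$ and $\tau$ agree in $x$, $e$ and $\mu$, and their inner labels have the same color. By the induction hypothesis, the inner labels, taken in one of the two orders, belong to a threat $\hat R$. Then $\sigma$ and $\tau$, taken in the same order, belong to the lift of $\hat R$.
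\end{proof}

\subsection{The Coloring Algorithm}

The complete algorithm computes Linial's coloring, replaces each of its colors by a word from Lemma \ref{code}, and invokes Procedure Sweep-Color with a scheme ${\cal S}_r$. We first analyze it for lists.

\begin{thm}\label{list}
For every constant $0<\epsilon<1$ there is a constant $C\ge1$ for which the following holds. Suppose that all vertices know an integer $q\ge\Delta$, and that every vertex $v$ has a list $L(v)\subseteq[q]$ with
\[
|L(v)|>C\cdot\deg(v)\cdot q^{2-\phi+\epsilon}.
\]
Then a legal list coloring can be computed in $O(\log q)+\log^* n$ rounds, with short messages.
\end{thm}
\begin{proof}
Let $\delta=\epsilon/3$. The ratio $F_{2r+2}/F_{2r+3}$ tends to $1/\phi=\phi-1$. Fix $r$ for which it is at least $\phi-1-\delta$, and set $k=\lceil(32c_0)^{1/\delta}\rceil$. Both $r$ and $k$ depend only on $\epsilon$. Let $s=\lceil(\log q)/F_{2r+3}\rceil$, and take the $(g,N)$-scheme of Theorem \ref{schemes}. Its parameters satisfy
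\[
q\le2^N\le2^{F_{2r+3}}\cdot q,\qquad g\le N\le2g,\qquad g\ge(\phi-1-\delta)N .
\]
We regard $[q]$ as a subset of $\{0,1\}^N$.

Compute a legal coloring $\lambda$ with at most $c_0\Delta^2$ colors by Theorem \ref{known}(a). Since
\[
c_0\Delta^2\le c_0\cdot2^{2N}\le(16c_0)^g\le(k^\delta/2)^g,
\]
the code of Lemma \ref{code} has a separate word for each color of $\lambda$. Let $W(v)$ be the word of $\lambda(v)$. Then the words of neighbors agree in at most $\alpha=\delta g$ coordinates. For a suitable $C=C(\epsilon)$,
\[
g\cdot2^{N-g+\alpha}\ \le\ N\cdot2^{(2-\phi+2\delta)N}\ \le\ C\cdot q^{2-\phi+3\delta}.
\]
So the lists satisfy the condition of Theorem \ref{sweep}, and Procedure Sweep-Color finds a legal list coloring in $2gk+1=O(\log q)$ further rounds. In its first round it is enough to send $\lambda(v)$, which determines $W(v)$. Hence all messages are short.
\end{proof}

There are $2^{2g}=O(q^2)$ labels and $k^g=q^{O(1)}$ words. So the code, the threats, the predictions and the potentials can all be computed by enumeration, in local time polynomial in $q$. Giving every vertex the whole palette, we obtain our main result.

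\begin{thm}\label{main}
For every constant $\epsilon>0$, a legal $O(\Delta^{\phi+\epsilon})$-coloring of any $n$-vertex graph of maximum degree at most $\Delta$ can be computed deterministically in $O(\log\Delta)+\log^* n$ rounds, with short messages.
\end{thm}
\begin{proof}
Since $1/(\phi-1)=\phi$, there is $0<\epsilon'<1/2$ with $1/(\phi-1-\epsilon')\le\phi+\epsilon$. Let $C$ be the constant of Theorem \ref{list} for $\epsilon'$, and set
\[
q=\left\lceil(2C\Delta)^{1/(\phi-1-\epsilon')}\right\rceil=O(\Delta^{\phi+\epsilon}).
\]
Then $q\ge\Delta$, and $q^{\phi-1-\epsilon'}>C\Delta$. The latter inequality says that $q>C\cdot\Delta\cdot q^{2-\phi+\epsilon'}$. So Theorem \ref{list} applies with $L(v)=[q]$ for all $v$, and $\log q=O(\log\Delta)$.
\end{proof}

If messages of unbounded size are allowed, the initial coloring can be computed by the algorithm of Szegedy and Vishwanathan \cite{SV93} in $\frac12\log^* n+O(1)$ rounds. The running time then becomes $O(\log\Delta)+\frac12\log^* n$.

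Next we derive the tradeoff. As in \cite{BE09}, we split the graph by a defective coloring, and color the parts in parallel from disjoint palettes.

\begin{thm}\label{trade}
For every constant $0<\epsilon<2-\phi$ and every $t$ with $\Delta^{\phi-1+\epsilon}\le t\le\Delta$, a legal $O(\Delta\cdot t)$-coloring can be computed deterministically in $O(\log(\Delta/t)+\log^* n)$ rounds.
\end{thm}
\begin{proof}
Let $\eta=2-\phi-\epsilon>0$ and $D=(\Delta/t)^{1/\eta}$. The bounds on $t$ give $1\le D\le\Delta$. By Theorem \ref{known}(b), compute a $\lfloor D\rfloor$-defective coloring with $O(\Delta^2/D^2)$ colors. Apply Theorem \ref{main}, with degree bound $\max\{2,\lfloor D\rfloor\}$, to the subgraphs induced by all the color classes in parallel. The final color of a vertex is the pair of its two colors. This coloring is legal, and the number of colors is
\[
O\!\left(\frac{\Delta^2}{D^2}\cdot D^{\phi+\epsilon}\right)=O(\Delta^2/D^{\eta})=O(\Delta\cdot t).
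\]
The running time is $O(\log D+\log^* n)=O(\log(\Delta/t)+\log^* n)$.
\end{proof}

Finally, we give the coloring of Theorem \ref{main} as input to the algorithm of Theorem \ref{known}(c). This yields a $(2,\beta)$-ruling set in $O(\log\Delta+\beta\cdot\Delta^{(\phi+\epsilon)/\beta})+\log^* n$ rounds. The first term can be dropped, because $\Delta^{1/\beta}\ge(\ln\Delta)/\beta$.

\begin{col}\label{ruling}
For every constant $\epsilon>0$ and every integer $\beta\ge1$, a $(2,\beta)$-ruling set can be computed deterministically in $O(\beta\cdot\Delta^{(\phi+\epsilon)/\beta})+\log^* n$ rounds.
\end{col}

\end{document}
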